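\documentclass[11pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cmin}{\underline{c}}
\DeclareMathOperator{\cav}{cav}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Diagnostic Design under Hidden Task Difficulty:\\ Separation as Rational Inattention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evaluator privately knows a task, and publicly designs and pays for a diagnostic of an agent's ability before he acts. Actions and abilities are finite, effort costs are known, the cost of information is convex, and the evaluator may overspend. When every task is possible, we characterize all separating equilibria. In each, the evaluator supplies the information that the agent would choose for himself under an attention cost common to all tasks. The admissible attention costs have a least element, which we give in closed form. It yields the separating equilibrium that the evaluator prefers on every task, and this equilibrium satisfies D1 if the cost of information is Lipschitz. With free diagnostics and at least three actions there is a dichotomy. If one action is cheapest for every ability, this equilibrium always gives the agent his full-information payoff. Otherwise, on an open set of tasks, every separating equilibrium withholds information that both players want.
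\end{abstract}

\section{Introduction}
\label{sec:introduction}

A manager who sends a new hire for assessment decides what the assessment measures, how finely it reports, and how much is spent on it. She makes these choices knowing the job, and the new hire reads them accordingly. \citet{IL2025} show, with two tasks, two abilities and one fixed diagnostic, that this inference can create testing. An evaluator who would never diagnose if the task were public buys the diagnostic in order to show that the task is difficult.

With the instrument fixed, however, information and expenditure cannot be told apart. In their parameter region the difficult-task evaluator would rather pay the same fee for a test that reveals nothing, since the fee alone deters imitation and every agent would then work. The question we ask is what information an evaluator supplies when she chooses both the diagnostic and the outlay. This is a problem of Bayesian persuasion in which the sender knows something that no experiment can verify, and in which her types have no natural order.

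We allow any finite sets of actions and abilities, and any continuous, convex cost of information that respects garbling. A task is a matrix giving the output of each action for each ability. Both players value output. The agent alone bears the cost of his action, and that cost is commonly known. The evaluator observes the task, picks a diagnostic, and publicly spends at least what it costs. Every finite persuasion problem arises as one task in such an environment.

We first characterize all separating equilibria when every task is possible (Theorem~\ref{thm:main}). They are exactly the solutions of a family of rational inattention problems. In each equilibrium the evaluator maximizes the \emph{agent's} payoff less an attention cost that does not depend on the task. An attention cost arises in this way if and only if it lies above an explicit function \(C^*\), which is itself an attention cost. The least-cost separating equilibrium of a signaling game with arbitrarily many dimensions of private information is therefore found by solving one concave program for each task, with no obedience or imitation constraints. This equilibrium satisfies D1 when the cost of information is Lipschitz (Theorem~\ref{thm:d1}). Finitely many tasks, however improbable, are enough to make it approximately the best separating equilibrium (Theorem~\ref{thm:finite}).

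Second, we use the formula to determine when concealing the task helps the agent. With two actions, the least-cost equilibrium is weakly better for him than public difficulty on almost every task, and the evaluator overspends only when further information would be useless to him. With three or more actions the comparison can reverse. Suppose diagnostics are free. The agent can obtain his full-information payoff on every task in a separating equilibrium if and only if some action is cheapest for every ability. If there is no such action, then on an open set of tasks the players agree exactly on how the action should vary with ability, and yet it is constant in every separating equilibrium (Theorem~\ref{thm:dichotomy}).

These theorems concern separating equilibria, and we do not claim that a refinement always eliminates pooling. Section~\ref{sec:pooling} gives two results that cover all equilibria when one task is sufficiently common. One of them is a two-task counterpart to the theorem of \citet{IL2025} with the opposite conclusion: a free and mutually desired diagnostic affects behavior under public difficulty, and in no equilibrium under hidden difficulty.

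The paper is related first to persuasion \citep{KG2011,GK2014} by an informed sender. In \citet{PerezRichet2014}, \citet{AlonsoCamara2018} and \citet{KoesslerSkreta2023}, the experiment can condition on what the sender knows. In \citet{Hedlund2017,Hedlund2024} and \citet{Jiang2024} she holds a noisy signal of the tested state, types are ordered, and either the state or the type is binary. Hedlund finds that signaling favors informative experiments. Jiang shows that costly experiments can reverse this through pooling, and leaves open a theory for larger problems and more general costs. We provide one for separating equilibria when the sender's information is independent of the tested state. Our model does not nest theirs, and their uniqueness results under D1 have no general counterpart here.

The paper also speaks to signaling by expenditure. The least-cost separating outcome goes back to \citet{Riley1979}; see \citet{QuinziiRochet1985} and \citet{Engers1987} for several dimensions. \citet{AustenSmithBanks2000} show that burned money can support full revelation in cheap talk, and \citet{KaramychevVisser2017} show that the sender typically prefers some pooling. That a payment can align one party with another, and that a rich domain can force it to, are ideas of \citet{Groves1973} and \citet{GreenLaffont1977}. Here the information is endogenous, and the alignment is incomplete by exactly \(C^*\).

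Finally, we borrow from the theory of rational inattention \citep{Sims2003}. The evaluator's incentive constraints give cyclical monotonicity \citep{Rochet1987}, which together with obedience parallels the two axioms of \citet{CaplinDean2015}. We recover the attention cost by convex conjugation, as in \citet{deOliveiraEtAl2017}. The merges used below correspond to the signal replacements of \citet{ChengKim2024}, and the maps they generate were identified by \citet{Howie1966}. \citet{Mensch2025} shows that behavior induced by an uninformed persuader need not be consistent with rational inattention. What is new here is that separation forces such a representation, and that the costs it can produce are determined explicitly by the primitives.

\medskip
Section~\ref{sec:model} sets out the model and Section~\ref{sec:imitation} derives the basic comparison between tasks. Section~\ref{sec:hidden} contains the characterization. Sections~\ref{sec:free} and~\ref{sec:two} apply it to free diagnostics and to two actions. Section~\ref{sec:pooling} considers pooling, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs.

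\section{Environment}
\label{sec:model}

We keep the information structure of \citet{IL2025} and remove the restrictions on actions, payoffs and instruments.

\subsection{Tasks, ability, and actions}

An evaluator (she) faces an agent (he). The agent's ability \(\theta\) lies in a finite set \(\Theta\) and has a full-support prior \(\pi\). Neither player observes it. The agent takes an action \(a\) from a finite set \(A\) with \(|A|\geq2\), at a commonly known cost \(c(a,\theta)\).

A \emph{task} is a matrix \(t\in\R^{A\times\Theta}\) of expected outputs. It is drawn from a set \(T\), independently of \(\theta\), and only the evaluator observes it. If she spends \(K\), payoffs are
\[
u_P=t(a,\theta)-K,
\qquad
u_A=t(a,\theta)-c(a,\theta).
\]
For a single task this form is no restriction, since \(c\) can be any difference between sender and receiver payoffs. The substantive assumption is that this difference is the same on all tasks.\footnote{The model of \citet{IL2025} has \(A=\{0,1\}\), output equal to the probability of success, and \(c(a,\theta)=xa\), once the agent's payoff is divided by his value of success.} We write
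\[
\cmin\equiv\min_{a\in A}\sum_\theta\pi(\theta)c(a,\theta)
\]
and fix an action \(a_0\) attaining the minimum.

\subsection{Diagnostics and timing}

A \emph{diagnostic} \(\sigma\) assigns to each ability a distribution over a finite set of results. A \emph{plan} is an element \(\phi\) of \(\Phi\equiv\Delta(A)^\Theta\). A plan describes behavior, and it is also a diagnostic whose results are recommended actions. For a matrix \(u\), let
\[
\ip{u}{\phi}\equiv\sum_{\theta,a}\pi(\theta)\phi(a\mid\theta)u(a,\theta),
\]
and let \(\|u\|\) be its largest absolute entry. The plan that always takes \(a\) is \(\delta_a\). The plans the agent can carry out after \(\sigma\) are its garblings into \(A\). They form a compact convex set \(Z(\sigma)\).

Running \(\sigma\) costs \(k(\sigma)\geq0\). We maintain the following throughout.

\begin{assumption}[Cost of information]
\label{ass:cost}
The cost \(k\) is zero on uninformative diagnostics and does not increase under garbling. On \(\Phi\) it is finite, continuous and convex.
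\end{assumption}

Convexity follows from monotonicity whenever a lottery over diagnostics can be run at its expected cost. Free diagnostics and mutual information both satisfy the assumption. The timing is:

\begin{enumerate}[label=(\arabic*)]
\item The evaluator learns \(t\).
\item She makes a public \emph{purchase} \((\sigma,K,m)\), consisting of a diagnostic, an outlay \(K\geq k(\sigma)\), and a costless label \(m\in T\).
\item The agent sees the result of \(\sigma\) and acts.
\end{enumerate}

Equilibrium means perfect Bayesian equilibrium. After any purchase the agent holds a belief about the task with some mean \(\bar t\). By independence the result does not change this belief, so he responds with a plan maximizing \(\ip{\bar t-c}{\cdot}\) on \(Z(\sigma)\).

An equilibrium is \emph{separating} if each task makes one purchase, different tasks make different purchases, and the agent infers the task from them.\footnote{The label serves only to distinguish tasks that use the same diagnostic and outlay.} Its \emph{outcome} lists the induced plan \(\phi_t\) and the outlay \(K_t\) for each task, and the evaluator's payoff is \(U(t)\equiv\ip{t}{\phi_t}-K_t\). Whether a profile is a separating equilibrium depends on \(T\) but not on the prior over \(T\).

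\subsection{Public task difficulty}

For a map \(f:A\to A\), let \(f\phi\) be the plan that takes \(f(a)\) whenever \(\phi\) takes \(a\), and let \(u^f(a,\theta)\equiv u(f(a),\theta)\). Then
\[
\ip{u}{f\phi}=\ip{u^f}{\phi},
\qquad
(u^f)^g=u^{f\circ g}.
\]
A \emph{merge} is a map that sends one action to a different one and fixes all the others. Every merge \(g\) satisfies \(g\circ g=g\). A plan \(\phi\) is \emph{obedient} for \(t\) if
\[
\ip{t-c}{\phi}\geq\ip{t-c}{g\phi}\quad\text{for every merge }g.
\]
This says that an agent who knows the task is willing to follow each recommendation.

If the task is public and ties are broken in her favor, the evaluator solves the costly persuasion problem
\begin{equation}
\label{eq:public}
\max\big\{\ip{t}{\phi}-k(\phi):\ \phi\text{ is obedient for }t\big\}.
\end{equation}
The agent's \emph{full-information payoff} is \(\max_{\phi\in\Phi}\ip{t-c}{\phi}\).

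\section{Obedience and imitation}
\label{sec:imitation}

Every separating outcome satisfies, for all \(t,s\in T\),
\begin{equation}
\label{eq:three}
K_t\geq k(\phi_t),
\qquad
\phi_t\text{ is obedient for }t,
\qquad
U(t)\geq\ip{t}{\phi_s}-K_s.
\end{equation}
Without single crossing, it is not evident which imitation constraints matter. We identify them by looking at tasks from the agent's side. Write a task as \(c+w\), so that \(w\) is his payoff matrix.

\begin{lemma}
\label{lem:merge}
Suppose an outcome satisfies \eqref{eq:three}. Let \(g\) be a merge, \(\lambda\in(0,1)\), and \(w'=\lambda w+(1-\lambda)w^g\). If \(c+w\) and \(c+w'\) belong to \(T\), then
\[
U(c+w')\leq U(c+w).
\]
\end{lemma}

Say that \(g\) sends \(a\) to \(b\). The task \(c+w'\) shrinks the agent's payoff difference between \(a\) and \(b\) and preserves its sign at every belief. On that task he takes \(a\) only when he expects the difference to be nonnegative. Restoring the difference to full size therefore weakly raises the output of his plan, and the evaluator with task \(c+w\) can collect that output by imitation.

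The comparison can be repeated along a chain of merges. Let
\[
\F\equiv\{\text{the identity}\}\cup\{f:A\to A:\ f\text{ is not one-to-one}\}.
\]
This set is closed under composition, and it describes exactly where such chains lead.

\begin{lemma}[\citealp{Howie1966}]
\label{lem:howie}
Every map \(f:A\to A\) that is not one-to-one is a composition of merges.
\end{lemma}

Exchanging the roles of two actions by merges requires a third action as temporary storage. This is why two actions and three actions will give different economic conclusions.

\section{Hidden task difficulty}
\label{sec:hidden}

\subsection{The separating equilibria}

\begin{definition}
An \emph{attention cost} is a convex, lower semicontinuous function \(C:\Phi\to[0,\infty]\) such that \(C(\delta_a)=0\) for every \(a\) and \(C(f\phi)\leq C(\phi)\) for every \(f\in\F\) and \(\phi\in\Phi\).
\end{definition}

Acting blindly is free, and ceasing to distinguish two recommendations never costs more.\footnote{This is slightly weaker than Blackwell monotonicity, because a plan that uses every action may change in cost when actions are permuted. If \(\phi\) leaves an action unused, every map agrees on the used actions with a member of \(\F\). Convexity then implies that no garbling of \(\phi\) costs more than \(\phi\).} An agent who knew the task and acquired his own information at cost \(C\) would solve
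\begin{equation}
\label{eq:RI}
\max_{\phi\in\Phi}\ \ip{t-c}{\phi}-C(\phi).
\end{equation}
From the primitives, define
\begin{equation}
\label{eq:Cstar}
C^*(\phi)\equiv\cmin+\max_{f\in\F}\big\{k(f\phi)-\ip{c}{f\phi}\big\}.
\end{equation}

\begin{theorem}
\label{thm:main}
Let \(T=\R^{A\times\Theta}\). An outcome \((\phi_t,K_t)_{t\in T}\) arises in a separating equilibrium if and only if there is an attention cost \(C\geq C^*\) such that, for every task \(t\), the plan \(\phi_t\) solves \eqref{eq:RI} and
\begin{equation}
\label{eq:outlay}
K_t=C(\phi_t)+\ip{c}{\phi_t}-\cmin.
\end{equation}
The outcome determines \(C\) uniquely. The function \(C^*\) is itself an attention cost.
\end{theorem}

By \eqref{eq:outlay}, the evaluator's outlay moves one for one with the effort cost she induces, apart from the attention cost. She therefore ranks plans as an inattentive agent would. Her conflict with the agent survives only through the lower bound \(C^*\).

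Call an outcome \emph{least-cost} if it satisfies \eqref{eq:RI} and \eqref{eq:outlay} with \(C=C^*\). Its outlay is \(K^*(\phi_t)\) and its payoff is \(U^*(t)\), where
\begin{align}
K^*(\phi)&\equiv\max_{f\in\F}\big\{k(f\phi)+\ip{c}{\phi}-\ip{c}{f\phi}\big\},
\label{eq:Kstar}\\
U^*(t)&\equiv\max_{\phi\in\Phi}\big\{\ip{t}{\phi}-K^*(\phi)\big\}.
\label{eq:Ustar}
\end{align}

\begin{corollary}
\label{cor:best}
Let \(T=\R^{A\times\Theta}\). A least-cost outcome exists and arises in a separating equilibrium. Every outcome satisfying \eqref{eq:three} has \(U(t)\leq U^*(t)\) on every task. The least-cost plan is unique for Lebesgue-almost every task.
\end{corollary}

Formula \eqref{eq:Kstar} names the imitators that matter. Start from a task \(\ell\) whose output never exceeds the cost of information, so that \(\ip{\ell}{\cdot}\leq k\). Its evaluator earns at most zero. Now take the task \(c+(\ell-c)^f\), on which the agent values each action \(a\) as he valued \(f(a)\) on \(\ell\). By Lemmas~\ref{lem:merge} and~\ref{lem:howie}, its evaluator also earns at most zero. But she values a plan \(\phi\) at
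\[
\ip{\ell}{f\phi}+\ip{c}{\phi}-\ip{c}{f\phi},
\]
so anyone who induces \(\phi\) must spend at least that much. Taking the supremum over \(\ell\) and \(f\) gives \(K^*(\phi)\). The theorem shows that deterring these imitators deters all others, and that obedience then holds automatically.

The upper bound in Corollary~\ref{cor:best} uses only \eqref{eq:three}. Random purchases, several rounds of testing, or a mediator cannot improve on \(U^*\) as long as the expected plans and outlays satisfy those three conditions.

\begin{remark}
Theorem~\ref{thm:main} extends to teams. Let agent \(i\) choose from a finite set \(A_i\) of at least two actions, earn \(t(a,\theta)-c_i(a_i,\theta)\), and privately see one component of the result. Put \(A=\prod_iA_i\), \(c=\sum_ic_i\) and \(\F=\prod_i\F_i\). A unilateral deviation changes the deviator's payoff and \(t-c\) by the same amount. Obedience therefore says that no merge in a single coordinate raises \(\ip{t-c}{\cdot}\). These merges are idempotent and generate \(\F\), and \(\F\) contains the constant maps. The proof uses nothing else about them.
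\end{remark}

\subsection{D1 beliefs}

The proof of Theorem~\ref{thm:main} meets every unexpected purchase with the same belief. A least-cost outcome can also be supported by beliefs that respect forward induction.

Fix an off-path purchase \((\sigma,K,m)\). Every plan in \(Z(\sigma)\) is a best response to some belief, because the agent is indifferent on the task \(t=c\). Let \(D(t)\) be the set of plans \(\phi\in Z(\sigma)\) with \(\ip{t}{\phi}-K>U(t)\), and let \(D^0(t)\) be the corresponding set with a weak inequality. The D1 criterion \citep{BanksSobel1987,ChoKreps1987} excludes \(t\) from the agent's belief if \(D^0(t)\subseteq D(s)\neq\emptyset\) for some task \(s\).

\begin{theorem}
\label{thm:d1}
Let \(T=\R^{A\times\Theta}\) and suppose \(k\) is Lipschitz on \(\Phi\). Every least-cost outcome arises in a separating equilibrium that satisfies D1.
\end{theorem}

The difficulty is that the agent may respond generously if he believes in a task that is eager to deviate. The proof looks at the responses under which the most eager task just breaks even, and chooses the one with the highest attention cost. The task that breaks even there survives D1, and one of the agent's best responses to it deters every task.

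\subsection{Finitely many tasks}

The unrestricted domain gives an exact answer, but only a small part of it is needed for an approximate one.

\begin{theorem}
\label{thm:finite}
\begin{enumerate}[label=(\roman*)]
\item If \(T\) contains \(\lambda c\) for some \(\lambda\in[0,1)\), then every least-cost outcome, restricted to \(T\), arises in a separating equilibrium.
\item For every \(\varepsilon>0\) there is a finite set \(T_\varepsilon\), containing the task \(0\), with the following property. If \(T\supseteq T_\varepsilon\), every separating equilibrium satisfies
\[
K_t\geq K^*(\phi_t)-\varepsilon
\quad\text{and}\quad
U(t)\leq U^*(t)+\varepsilon
\qquad\text{for all }t\in T.
\]
\end{enumerate}
\end{theorem}

Take any finite persuasion problem, regard it as a task \(t\), and give the tasks in \(T_\varepsilon\) an arbitrarily small positive probability. The sender's best separating payoff is then within \(\varepsilon\) of \(U^*(t)\), whatever the value of \eqref{eq:public}. Moreover, in any separating equilibrium that gives her at least \(U^*(t)\), her plan is \(\varepsilon\)-optimal in \eqref{eq:RI} with cost \(C^*\).

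\section{Free diagnostics}
\label{sec:free}

When \(k=0\), any attention cost is created entirely by the hidden task.

\subsection{A concavification formula}

For a belief \(q\) about ability, write \(u(a,q)=\sum_\theta q(\theta)u(a,\theta)\). Let \(\E_\phi\) denote expectation over the posteriors generated by the recommendations of \(\phi\), and let \(\cav\) denote the concave envelope.

\begin{proposition}
\label{prop:cav}
Suppose \(k=0\) and some action is at no belief \(q\) the unique minimizer of \(c(\cdot,q)\). Then
\[
C^*(\phi)=\cmin-\E_\phi\Big[\min_a c(a,q)\Big]
\]
and
\begin{equation}
\label{eq:cav}
U^*(t)=\cav\Big[\max_a\,(t-c)(a,\cdot)+\min_a c(a,\cdot)\Big](\pi).
\end{equation}
\end{proposition}

The attention cost of a diagnostic is thus its value to an agent who would use it only to save effort. Under public difficulty the evaluator concavifies the agent's value plus the cost of the action he takes. In \eqref{eq:cav}, the cost of the action he takes is replaced by the cost of the cheapest action.

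\subsection{Full information or suppression}

Call an action \emph{uniformly cheapest} if it minimizes \(c(\cdot,\theta)\) for every \(\theta\). Zero effort plays this role when actions are effort levels. There may be no such action when the agent must choose among activities and different people find different ones easy.

\begin{theorem}
\label{thm:dichotomy}
Let \(T=\R^{A\times\Theta}\) and \(k=0\).
\begin{enumerate}[label=(\roman*)]
\item If some action is uniformly cheapest, every least-cost outcome gives the agent his full-information payoff on every task.
\item If no action is uniformly cheapest, no separating equilibrium does so.
\item If no action is uniformly cheapest and \(|A|\geq3\), there is a nonempty open set of tasks with two properties. The players have the same unique best action for each ability, and it varies with ability. Yet in every separating equilibrium the agent takes one action regardless of ability.
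\end{enumerate}
\end{theorem}

On the tasks in part~(iii), public difficulty gives both players their ideal plan at no cost. Concealment leaves both strictly worse off. The loss can occur even when their payoffs on the actual task are proportional.

\begin{example}
\label{ex:tracks}
Let \(T=\R^{A\times\Theta}\), \(k=0\), and \(A=\Theta=\{1,2,3\}\) with a uniform prior. An action is a training track, and only the track matched to the agent's ability makes him work: \(c(a,\theta)=\gamma\mathbf 1\{a=\theta\}\), with \(2/3<\gamma<1\). Consider the task \(t(a,\theta)=\mathbf 1\{a=\theta\}\). The agent's payoff is \((1-\gamma)t\), so both players want a match.

Let \(y\) be the probability of a match under \(\phi\). Six maps in \(\F\) have no fixed point, and the average probability of a match under \(f\phi\) across these six is \((1-y)/2\). Hence \(C^*(\phi)\geq\frac{3\gamma}{2}(y-\frac13)\). The agent's gain over a constant plan is \((1-\gamma)(y-\frac13)\), and \(1-\gamma<3\gamma/2\). Every solution of \eqref{eq:RI} with an attention cost \(C\geq C^*\) therefore has \(y=1/3\). A best-responding agent matches with probability \(1/3\) only if all his posteriors are uniform. So in every separating equilibrium the diagnostic used on this task is completely uninformative.
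\end{example}

\section{Two actions and transparency}
\label{sec:two}

With two actions \(\F\) contains only the identity and the two constant maps. The comparison with public difficulty can then be signed for every \(c\) and \(k\).

\begin{proposition}
\label{prop:two}
Let \(|A|=2\) and consider a least-cost outcome.
\begin{enumerate}[label=(\roman*)]
\item The outlay is \(K_t=\max\{k(\phi_t),\ \ip{c}{\phi_t}-\cmin\}\).
\item If \(K_t>k(\phi_t)\), the agent obtains his full-information payoff on \(t\).
\item On every task with a unique least-cost plan, and hence on almost every task, the agent is at least as well off as under any solution of the public problem \eqref{eq:public}.
\end{enumerate}
\end{proposition}

Part~(ii) resolves the choice between information and expenditure raised in the introduction. The evaluator must spend at least the additional effort cost she induces. Information that fits within this sum is free to her at the margin, so she wastes nothing while useful information remains to be bought.

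\begin{example}
\label{ex:source}
Take the numerical example of \citet{IL2025} and place its two tasks in the unrestricted domain. High ability has probability \(0.9\) and effort costs \(0.5\). The returns to effort for low and high ability are \((0.8,0.2)\) on the easy task and \((0.2,0.8)\) on the difficult one. Their perfect diagnostic costs \(0.4\). Allow it to be run with any probability and garbled freely. A plan with effort probabilities \((e_L,e_H)\) then costs \(0.4|e_H-e_L|\), and
\[
C^*(e_L,e_H)=\big(0.4|e_H-e_L|-0.05e_L-0.45e_H\big)_+.
\]

On the difficult task the agent's ideal plan is \((0,1)\), and its attention cost is zero. The evaluator buys the perfect diagnostic and spends \(0.45\). On the easy task we use \(C^*\geq0.1(0.35e_L-0.85e_H)\) to bound the objective:
\[
0.03e_L-0.27e_H-C^*(e_L,e_H)\leq-0.005e_L-0.185e_H.
\]
She therefore buys nothing. Under public difficulty neither task is diagnosed. On the difficult task everyone works without a test. On the easy task obedience requires \(e_H\leq e_L/9\), so any effort gives her the negative gain \(0.58e_H-0.32e_L\). Their adoption pattern thus reappears, although an uninformative test is now available at any price.
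\end{example}

\section{When one task is common}
\label{sec:pooling}

Pooling can benefit a task by hiding it among others. A task that has most of the prior probability has little room to hide, and this yields two results about all equilibria. In this section \(T\) is finite, every task has positive probability, and the evaluator may randomize over countably many purchases.

\begin{proposition}
\label{prop:all}
Let \(|A|=2\) and \(\varepsilon\in(0,1)\). Suppose the task \((1-\varepsilon)c\) has probability \(1-\rho\), and let \(B=\max_{t\in T}\|t-c\|\). Some separating equilibrium gives every task \(U^*(t)\), and every equilibrium gives every task at most
\[
U^*(t)+2\varepsilon\|c\|+\frac{2B\rho}{\varepsilon(1-\rho)}.
\]
\end{proposition}

In an effort problem, the common task is one on which effort falls just short of paying for itself. If \(\varepsilon\) and \(B\rho/\varepsilon\) are small, the least-cost outcome is nearly the best equilibrium of any kind, for all tasks at once.

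With three actions, the suppression of information can be the only equilibrium outcome.

\begin{proposition}
\label{prop:collapse}
Suppose \(k=0\), \(|A|\geq3\), no action is uniformly cheapest, and for each ability the actions have distinct costs. There are tasks \(s,t\) and a number \(\bar\rho>0\) such that:
\begin{enumerate}[label=(\roman*)]
\item on \(t\), the players have the same unique best action for each ability, and it varies with ability;
\item if \(T=\{s,t\}\) and \(t\) has probability \(\rho\in(0,\bar\rho)\), an equilibrium exists, and in every equilibrium the agent takes \(a_0\) with probability one on both tasks.
\end{enumerate}
Making the task public leaves both payoffs unchanged on \(s\) and raises both strictly on \(t\).
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

When an evaluator must distinguish her task from every other possible task, she supplies the information that a rationally inattentive agent would choose. The smallest attention cost consistent with separation is given by \eqref{eq:Cstar}. With two actions, the corresponding equilibrium leaves the agent weakly better off than transparency on almost every task. With more actions and free diagnostics, it informs him fully if some action is uniformly cheapest. If none is, there are tasks on which it withholds information that both players want.

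These conclusions rest on a conflict of interest that does not vary with the task, on independence between task and ability, and on observable spending. Outside the cases in Section~\ref{sec:pooling}, we have not described the equilibria in which tasks pool. Those depend on the prior and may give the evaluator more than \(U^*\).

\appendix

\section{Proofs}
\label{app:proofs}

We use two facts repeatedly. First, every affine function on \(\Phi\) has the form \(\ip{\ell}{\cdot}\), because \(\pi\) has full support and constant matrices give constant functions. Since \(k\) is continuous and convex on \(\Phi\),
\begin{equation}
\label{eq:minorants}
k(\phi)=\sup_{\ell\in L}\ip{\ell}{\phi},
\qquad
L\equiv\{\ell:\ \ip{\ell}{\psi}\leq k(\psi)\text{ for all }\psi\in\Phi\}.
\end{equation}
Under \eqref{eq:three}, every \(\ell\in L\cap T\) has \(U(\ell)\leq0\). Second, \eqref{eq:Ustar} gives
\begin{equation}
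\label{eq:deter}
K^*(\psi)\leq K
\quad\Longrightarrow\quad
\ip{t}{\psi}-K\leq U^*(t)\ \text{ for every }t.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Let \(\phi\) be the plan of task \(c+w'\). Since \(g\circ g=g\), we have \((w')^g=w^g\), and so \(w'-(w')^g=\lambda(w-w^g)\). Obedience of \(\phi\) therefore gives \(\ip{w-w^g}{\phi}\geq0\). The imitation constraint of task \(c+w\) now yields
\[
U(c+w)\geq U(c+w')+\ip{w-w'}{\phi}
=U(c+w')+(1-\lambda)\ip{w-w^g}{\phi}\geq U(c+w').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:howie}]
We include the argument for completeness. Represent a map \(h\) by an array whose cell \(a\) holds \(h(a)\). If the merge \(g\) sends \(a\) to \(b\), then \(h\circ g\) is obtained by copying cell \(b\) into cell \(a\). We must reach \(f\) from the identity by such copies.

For each value \(y\in f(A)\), mark one cell holding it, initially cell \(y\). Since \(|f(A)|<|A|\), some cell is always unmarked. We can move a value to any unmarked cell by copying it there and transferring its mark. Choose target cells \(r(y)\in f^{-1}(y)\), which are distinct. Treat the values \(y\) in turn. If \(r(y)\) is marked for another value, move that value to an unmarked cell. Then move \(y\) to \(r(y)\), unless its mark is already there. Values treated earlier occupy their own targets and are not disturbed. Finally, copy cell \(r(f(a))\) into each cell \(a\) that is not a target.
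\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The function \(C^*\).} Each map \(\phi\mapsto f\phi\) is linear, so \(C^*\) is a finite maximum of continuous convex functions. Since \(\F\) is closed under composition, \(C^*(f\phi)\leq C^*(\phi)\) for \(f\in\F\). The constant map to \(a_0\) belongs to \(\F\) and gives \(C^*\geq0\). Finally, \(f\delta_a=\delta_{f(a)}\) has zero information cost and effort cost at least \(\cmin\), so \(C^*(\delta_a)=0\). Thus \(C^*\) is an attention cost.

\emph{Sufficiency.} Let \(C\geq C^*\) be an attention cost, and let the outcome satisfy \eqref{eq:RI} and \eqref{eq:outlay}. The value \(C(\phi_t)\) is finite because constant plans have zero cost. Let task \(t\) purchase \((\phi_t,K_t,t)\). This is feasible: taking the identity in \eqref{eq:Cstar} gives
\[
K_t\geq C^*(\phi_t)+\ip{c}{\phi_t}-\cmin\geq k(\phi_t).
\]
The plan \(\phi_t\) is obedient for \(t\). Otherwise some merge would raise \(\ip{t-c}{\cdot}\) without raising \(C\), contradicting optimality in \eqref{eq:RI}. Let the agent follow the recommendations on path. By imitating \(s\), task \(t\) obtains
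\[
\ip{t}{\phi_s}-K_s=\cmin+\ip{t-c}{\phi_s}-C(\phi_s),
\]
which is largest at \(s=t\). After any other purchase let the agent believe that the task is \(c\). He is then indifferent among all actions; let him take \(a_0\). The deviation yields at most
\[
\ip{t}{\delta_{a_0}}=\cmin+\ip{t-c}{\delta_{a_0}}-C(\delta_{a_0})\leq U(t).
\]

\emph{Necessity.} Take a separating outcome. Steps 1--3 use only \eqref{eq:three}. Define
\[
V(w)\equiv U(c+w)-\cmin,
\qquad
C(\phi)\equiv\sup_{w}\big\{\ip{w}{\phi}-V(w)\big\}.
\]
As a supremum of affine functions, \(C\) is convex and lower semicontinuous.

\emph{Step 1: \eqref{eq:RI} and \eqref{eq:outlay} hold.} For every \(w\), the imitation constraint of task \(c+w\) gives
\[
\ip{w}{\phi_t}-V(w)\leq K_t-\ip{c}{\phi_t}+\cmin,
\]
with equality at \(w=t-c\). This proves \eqref{eq:outlay} and shows that \(V(t-c)=\ip{t-c}{\phi_t}-C(\phi_t)\). By the definition of \(C\), every \(\phi\) satisfies \(\ip{t-c}{\phi}-C(\phi)\leq V(t-c)\). Hence \(\phi_t\) solves \eqref{eq:RI}.

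\emph{Step 2: monotonicity.} The imitation constraints give \(|U(t)-U(s)|\leq\|t-s\|\), so \(V\) is continuous. Letting \(\lambda\to0\) in Lemma~\ref{lem:merge} gives \(V(w^g)\leq V(w)\) for every \(w\) and every merge \(g\). By Lemma~\ref{lem:howie}, \(V(w^f)\leq V(w)\) for every \(f\in\F\). Therefore
\[
C(f\phi)=\sup_w\big\{\ip{w^f}{\phi}-V(w)\big\}
\leq\sup_w\big\{\ip{w^f}{\phi}-V(w^f)\big\}\leq C(\phi).
\]

\emph{Step 3: \(C\geq C^*\).} For \(\ell\in L\) we have \(V(\ell-c)\leq-\cmin\), so \(C(\psi)\geq\cmin+\ip{\ell-c}{\psi}\) for every \(\psi\). By \eqref{eq:minorants}, \(C(\psi)\geq\cmin+k(\psi)-\ip{c}{\psi}\). Apply this at \(\psi=f\phi\), use Step 2, and maximize over \(f\in\F\). The result is \(C(\phi)\geq C^*(\phi)\geq0\).

\emph{Step 4: constant plans are free.} The evaluator can choose a diagnostic with a single result and spend nothing. The agent's response is a plan \(\psi\) that does not depend on ability, so \(\ip{c}{\psi}\geq\cmin\). In equilibrium \(U(c+w)\geq\ip{c+w}{\psi}\), and hence \(V(w)\geq\ip{w}{\psi}\), for all \(w\). Thus \(C(\psi)\leq0\). Applying Step 2 to the constant map to \(a\) gives \(C(\delta_a)\leq0\), and Step 3 gives equality. So \(C\) is an attention cost.

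\emph{Uniqueness.} If an attention cost represents the outcome, then \(V\) is its convex conjugate. A proper, convex, lower semicontinuous function is determined by its conjugate, by the Fenchel--Moreau theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:best}]
Problem \eqref{eq:RI} with \(C=C^*\) has a solution by continuity and compactness, and Theorem~\ref{thm:main} supplies the equilibrium. For any outcome satisfying \eqref{eq:three}, Steps 1--3 above give \(K_t\geq K^*(\phi_t)\), and hence \(U(t)\leq U^*(t)\). Every maximizer in \eqref{eq:Ustar} is a subgradient of \(U^*\) at \(t\) for the inner product \(\ip{\cdot}{\cdot}\). A finite convex function is differentiable almost everywhere, so the maximizer is almost everywhere unique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:d1}]
Keep on-path play as in the proof of Theorem~\ref{thm:main}, and fix an off-path purchase \((\sigma,K,m)\). If \(K^*\leq K\) throughout \(Z(\sigma)\), then every \(D(s)\) is empty by \eqref{eq:deter}. In that case D1 excludes nothing, and any belief and best response deter the deviation. Suppose from now on that \(K^*>K\) somewhere in \(Z(\sigma)\), and let
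\[
Y\equiv\{\phi\in Z(\sigma):\ K^*(\phi)=K\}.
\]

\emph{Step 1: if \(\psi\in Z(\sigma)\) and \(K^*(\psi)>K\), some plan in \(Y\) has the same value of \(C^*\) as \(\psi\).} Let \(f\) attain the maximum in \(C^*(\psi)\). It is not the identity, since otherwise \(K^*(\psi)=k(\psi)\leq k(\sigma)\leq K\). Write \(f=g_n\circ\dots\circ g_1\) as a composition of merges, and set \(\psi_0=\psi\) and \(\psi_j=g_j\psi_{j-1}\). The polygonal path through \(\psi_0,\dots,\psi_n\) stays in \(Z(\sigma)\).

Let \(\chi\) lie on the segment from \(\psi_{j-1}\) to \(\psi_j\). Convexity and monotonicity give \(C^*(\chi)\leq C^*(\psi)\). Since \(g_j\circ g_j=g_j\), we have \(g_j\chi=\psi_j\), so
\[
C^*(\chi)\geq C^*(\psi_j)\geq C^*(\psi_n)\geq\cmin+k(\psi_n)-\ip{c}{\psi_n}=C^*(\psi).
\]
All these inequalities are therefore equalities. Thus \(C^*\) is constant along the path, and \(K^*(\psi_n)=k(\psi_n)\leq K\). The continuous function \(K^*\) exceeds \(K\) at the start of the path, so it equals \(K\) at some point on it.

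\emph{Step 2: the belief.} By Step 1 the compact set \(Y\) is nonempty. Let \(\phi\) maximize \(C^*\) on \(Y\). The function \(K^*\) is convex and Lipschitz on \(\Phi\). It therefore extends to a finite convex function on the whole space and has a subgradient \(t\) at \(\phi\). This means that \(\phi\) solves \eqref{eq:Ustar} for task \(t\), so \(\ip{t}{\phi}-K=U^*(t)\) and \(\phi\in D^0(t)\). By \eqref{eq:deter}, \(\phi\) belongs to no \(D(s)\). Hence D1 does not exclude \(t\). Let the agent believe that the task is \(t\).

\emph{Step 3: the response.} Let \(\psi\) maximize \(\ip{t-c}{\cdot}\) on \(Z(\sigma)\). If \(K^*(\psi)\leq K\), this best response deters every task by \eqref{eq:deter}. Otherwise Step 1 and the choice of \(\phi\) give \(C^*(\psi)\leq C^*(\phi)\). Since \(\phi\) solves \eqref{eq:RI} for \(t\) with cost \(C^*\),
\[
\ip{t-c}{\psi}-\ip{t-c}{\phi}\leq C^*(\psi)-C^*(\phi)\leq0.
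\]
Then \(\phi\) is itself a best response, and it deters every task by \eqref{eq:deter}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Part (i).} The checks of feasibility, obedience and imitation in the proof of Theorem~\ref{thm:main} apply to any \(T\). After an off-path purchase \((\sigma,K,m)\), let the agent believe that the task is \(\lambda c\). His payoff matrix is then \(-(1-\lambda)c\), so his response \(\psi\) minimizes \(\ip{c}{\cdot}\) on \(Z(\sigma)\). For every \(f\) we have \(f\psi\in Z(\sigma)\), and hence \(\ip{c}{\psi}\leq\ip{c}{f\psi}\) and \(k(f\psi)\leq K\). Thus \(K^*(\psi)\leq K\), and \eqref{eq:deter} applies.

\emph{Part (ii).} By \eqref{eq:minorants}, continuity and compactness, there is a finite set \(L_\varepsilon\subseteq L\) with \(\max_{\ell\in L_\varepsilon}\ip{\ell}{\cdot}\geq k-\varepsilon/2\) on \(\Phi\). For each \(\ell\in L_\varepsilon\) and \(f\in\F\), write \(f=g_1\circ\dots\circ g_n\) as a composition of merges, with \(n=0\) for the identity. Put
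\[
w_0=\ell-c,
\qquad
w_j=\lambda w_{j-1}+(1-\lambda)w_{j-1}^{g_j}.
\]
As \(\lambda\to0\), \(w_n\) tends to \((\ell-c)^f\). Fix \(\lambda\in(0,1)\) with \(\|w_n-(\ell-c)^f\|\leq\varepsilon/2\). Let \(T_\varepsilon\) consist of \(0\) and the tasks \(c+w_j\) from all these finitely many chains.

Consider a separating equilibrium with \(T\supseteq T_\varepsilon\). Along each chain, Lemma~\ref{lem:merge} gives \(U(c+w_n)\leq U(\ell)\leq0\). Task \(c+w_n\) does not gain by imitating \(t\), so
\[
K_t\geq\ip{c+w_n}{\phi_t}\geq\ip{\ell}{f\phi_t}+\ip{c}{\phi_t}-\ip{c}{f\phi_t}-\varepsilon/2.
\]
Maximizing over \(\ell\) and \(f\) gives \(K_t\geq K^*(\phi_t)-\varepsilon\). The payoff bound follows from \eqref{eq:Ustar}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cav}]
Over all maps \(f\), the minimum of \(\ip{c}{f\phi}\) is \(\E_\phi[\min_ac(a,q)]\). It is attained by choosing a cheapest action at each recommendation. By hypothesis these choices can all avoid one fixed action. The resulting map is not onto, so it belongs to \(\F\). This proves the formula for \(C^*\), and gives
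\[
U^*(t)=\max_\phi\Big\{\ip{t-c}{\phi}+\E_\phi\big[\min_ac(a,q)\big]\Big\}.
\]
Since \(\ip{t-c}{\phi}\leq\E_\phi[\max_a(t-c)(a,q)]\), the right side of \eqref{eq:cav} is an upper bound. Conversely, take any diagnostic \(\sigma\) and let \(\phi\) be a best response to it on task \(t\). Then \(\ip{t-c}{\phi}=\E_\sigma[\max_a(t-c)(a,q)]\). Because \(\phi\) is a garbling of \(\sigma\) and \(\min_ac(a,\cdot)\) is concave, \(\E_\phi[\min_ac(a,q)]\geq\E_\sigma[\min_ac(a,q)]\). Every finitely supported distribution of posteriors with mean \(\pi\) comes from a diagnostic, so the bound is attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
\emph{Part (i).} If some action is uniformly cheapest, every plan has effort cost at least \(\cmin\). Hence \(C^*=0\), and every least-cost plan maximizes the agent's payoff on \(\Phi\).

For the other parts, suppose no action is uniformly cheapest. Fix a separating equilibrium and let \(C\geq C^*\) be its attention cost.

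\emph{Part (ii).} We have \(\Gamma\equiv\cmin-\sum_\theta\pi(\theta)\min_ac(a,\theta)>0\). On the task \(c/2\), any plan \(\phi\) giving the full-information payoff has \(\ip{c}{\phi}=\cmin-\Gamma\). It gives the agent \(\Gamma/2\) more than \(\delta_{a_0}\) does. Taking the identity in \eqref{eq:Cstar} shows that \(C(\phi)\geq\Gamma\). So \(\phi\) does not solve \eqref{eq:RI}.

\emph{Part (iii).} Choose \(a_1\) and \(\theta_1\) with \(c(a_1,\theta_1)<c(a_0,\theta_1)\), and let \(d(\theta)=c(a_0,\theta)-c(a_1,\theta)\). There are at least two abilities, since otherwise \(a_0\) would be uniformly cheapest. Consider the nonempty open set of tasks \(c+w\) such that
\[
0<w(a_0,\theta_1)-w(a_1,\theta_1)<d(\theta_1)
\]
and
\[
w(a,\theta)-w(a_1,\theta)<-2\|c\|
\quad\text{whenever }a\neq a_1\text{ and }(a,\theta)\neq(a_0,\theta_1).
\]
Under both \(w\) and \(c+w\), the unique best action is \(a_0\) at \(\theta_1\) and \(a_1\) at every other ability.

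Let \(f\) send \(a_0\) to \(a_1\) and every other action to \(a_0\). Since \(|A|\geq3\), this map is not one-to-one. Hence
\[
C(\phi)\geq\cmin-\ip{c}{f\phi}=\sum_\theta\pi(\theta)\phi(a_0\mid\theta)d(\theta).
\]
The objective in \eqref{eq:RI} is therefore at most \(\ip{\tilde w}{\phi}\), where \(\tilde w(a,\theta)=w(a,\theta)-d(\theta)\mathbf 1\{a=a_0\}\). Equality holds at \(\phi=\delta_{a_1}\). By the two conditions on \(w\) and the bound \(|d|\leq2\|c\|\), action \(a_1\) uniquely maximizes \(\tilde w(\cdot,\theta)\) for every \(\theta\). So \(\delta_{a_1}\) is the only solution of \eqref{eq:RI}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Part~(i) is \eqref{eq:Kstar} evaluated at the identity and the two constant maps. It follows that
\[
C^*(\phi)=\big(\cmin-h(\phi)\big)_+,
\qquad
h(\phi)\equiv\ip{c}{\phi}-k(\phi).
\]
For part~(ii), \(K_t>k(\phi_t)\) means \(h(\phi_t)>\cmin\), so \(C^*\) vanishes near \(\phi_t\). Then \(\phi_t\) is a local maximizer of the linear function \(\ip{t-c}{\cdot}\) on \(\Phi\), and hence a global one.

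For part~(iii), let \(\psi\) solve \eqref{eq:public}, and suppose that \(G\equiv\ip{t-c}{\psi}-\ip{t-c}{\phi_t}\) is positive. Since \(\phi_t\) is the unique solution of \eqref{eq:RI}, we have \(C^*(\psi)-C^*(\phi_t)>G\). The function \(y\mapsto(\cmin-y)_+\) is nonincreasing with Lipschitz constant one, so \(h(\phi_t)-h(\psi)>G\). The objective in \eqref{eq:public} is \(\ip{t-c}{\cdot}+h\). It is therefore strictly higher at the obedient plan \(\phi_t\) than at \(\psi\), a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Existence is Theorem~\ref{thm:finite}(i). Write \(s=(1-\varepsilon)c\). In an arbitrary equilibrium, let \(\phi_t\) and \(K_t\) be the expected plan and outlay of task \(t\). By Assumption~\ref{ass:cost}, \(K_t\geq k(\phi_t)\geq0\).

The agent could always take \(a_0\). Comparing his ex ante payoff with that strategy gives
\[
-(1-\rho)\,\varepsilon\big(\ip{c}{\phi_s}-\cmin\big)+2B\rho\geq0.
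\]
So \(\ip{c}{\phi_s}\leq\cmin+\xi\), where \(\xi=2B\rho/(\varepsilon(1-\rho))\). Task \(s\) therefore earns at most \((1-\varepsilon)(\cmin+\xi)\). Since it can copy the strategy of any task \(t\),
\[
K_t\geq(1-\varepsilon)\big(\ip{c}{\phi_t}-\cmin-\xi\big)
\geq\ip{c}{\phi_t}-\cmin-2\varepsilon\|c\|-\xi.
\]
With two actions \(K^*(\phi)=\max\{k(\phi),\ip{c}{\phi}-\cmin\}\). The two lower bounds on \(K_t\) thus give \(K_t\geq K^*(\phi_t)-2\varepsilon\|c\|-\xi\), and the claim follows from \eqref{eq:Ustar}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
\emph{Construction.} Choose an ability \(\theta_1\) whose cheapest action \(a_1\) differs from \(a_0\), and choose a third action \(a_2\). Since \(c(a_2,\theta_1)>c(a_1,\theta_1)\), there are \(\beta,\eta>0\) with
\[
c(a_0,\theta_1)-c(a_2,\theta_1)<\beta,
\qquad
\beta+2\eta<c(a_0,\theta_1)-c(a_1,\theta_1).
\]
As before \(\pi(\theta_1)<1\). Take \(M>2\|c\|+2\eta\) with \((1-\pi(\theta_1))M>\pi(\theta_1)\beta\).

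Let \(t=c+w\), where \(w(a_0,\cdot)=0\), \(w(a_2,\theta_1)=\beta\), and all other entries of \(w\) equal \(-M\). On \(t\), each player's unique best action is \(a_2\) at \(\theta_1\) and \(a_0\) elsewhere. This proves part~(i). Define \(s\) by
\[
s(a_0,\theta)=0,
\qquad
s(a_2,\theta)=c(a_2,\theta)-c(a_1,\theta)-2\eta,
\qquad
s(a,\theta)=-\eta\ \text{ for }a\neq a_0,a_2,
\]
and let \(\bar\rho=\eta/(\eta+\beta+M)\). Three facts follow.
\begin{enumerate}[label=(\alph*)]
\item Without information about ability, \(a_0\) is the agent's unique best action on each task, and hence at every belief about the task.
\item If the agent gives \(t\) probability \(\mu<\bar\rho\), he never takes \(a_2\). For every ability, \(a_1\) is better by at least \((1-\mu)\eta-\mu(\beta+M)>0\).
\item For every \(\theta\), action \(a_0\) uniquely maximizes \((t-s)(\cdot,\theta)\). Its entry is \(c(a_0,\theta)\). The entry at \((a_2,\theta_1)\) is \(\beta+2\eta+c(a_1,\theta_1)\), and all remaining entries are at most \(-M+\|c\|+2\eta<-\|c\|\).
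\end{enumerate}

\emph{Every equilibrium.} By (a), buying no information and spending nothing guarantees \(0\) to task \(s\) and \(\cmin\) to task \(t\). Some purchase used by \(s\) is made with weakly higher probability by \(s\) than by \(t\), and so carries a posterior \(\mu\leq\rho\). By (b), \(a_2\) is not taken after it. Hence \(s\) earns exactly zero.

Let a purchase used by \(t\) have outlay \(K\) and induce \(\phi\). Task \(s\) does not gain by making it, so \(K\geq\ip{s}{\phi}\). Therefore
\[
\cmin\leq\ip{t}{\phi}-K\leq\ip{t-s}{\phi}.
\]
Since \(\ip{t-s}{\delta_{a_0}}=\cmin\), fact (c) forces \(\phi=\delta_{a_0}\), and then \(K=0\). After a purchase used only by \(s\), the agent does not take \(a_2\). A payoff of zero then requires \(\phi=\delta_{a_0}\) and \(K=0\) as well.

\emph{Existence.} Let both tasks make the same uninformative purchase at zero outlay, and attribute every deviation to \(s\). By (b), no deviation induces \(a_2\). Among the other actions, \(a_0\) has the highest output for every ability on both tasks. So no deviation is profitable.

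\emph{Public difficulty.} On a public task \(s\) the agent never takes \(a_2\), so the unique solution of \eqref{eq:public} is \(\delta_{a_0}\). On a public task \(t\) it is the players' common ideal plan, which both strictly prefer to \(\delta_{a_0}\).
\end{proof}

\end{document}
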